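# Robust Bilevel Optimization with a Mixed-Integer Wait-and-See Follower: An Exact Column-and-Constraint Generation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre and Thürauf (2026) study optimistic robust bilevel problems with a wait-and-see follower. For a polyhedral uncertainty set and a follower who solves a linear problem, they prove that column-and-constraint generation (CCG) terminates finitely for every tolerance $\varepsilon>0$. We remove the tolerance and admit integer follower variables. We consider bounded mixed-integer linear problems with rational data in which the follower's right-hand side and the coefficients of the leader's variables are affine in the uncertainty. Our CCG algorithm computes the exact optimal value, and decides whether it is attained, in at most $\binom{m+2}{n-p+1}^{2^p}+1$ iterations. Here, the follower has $m$ constraints and $n$ variables, $p$ of which are integer. The bound does not depend on the uncertainty set, the leader's feasible set, or any numerical data. For fixed $p$, each iteration adds constraints of polynomial size. The bound counts master problems and is not a bound on the running time. We also show that no method based only on finitely many fixed scenarios is exact for this class.

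*Key words and phrases.* Robust bilevel optimization, column-and-constraint generation, finite termination, parametric integer programming.

## 1. Introduction

In a bilevel problem, a leader commits to a decision and a follower answers with an optimal solution of her own problem. If the follower's data are revealed between the two moves, she is called a wait-and-see follower. A robust leader then judges each decision by the worst scenario in a given uncertainty set.

A natural method for such problems is column-and-constraint generation (CCG), introduced for two-stage robust optimization by Zeng and Zhao (2013). Its master problem contains one copy of the follower for each scenario in a growing list. We call this method *static CCG*, because a scenario stays fixed once it has been generated.

Lefebvre and Thürauf (2026, Theorem 5) prove that static CCG finds an $\varepsilon$-optimal point in finitely many iterations if $\varepsilon>0$, the uncertainty set is a polytope, and all follower variables are continuous. They admit integer follower variables only if both the leader's feasible set and the uncertainty set are finite.

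These restrictions are inherent in static CCG. With a continuous follower, it may need $(2\varepsilon)^{-n_x}$ scenarios, where $n_x$ is the number of leader variables. With an integer follower, its optimality gap may never decrease. We therefore generate reasons why the follower cannot give a response that is cheap for the leader. Each constraint in our master problem states that one such reason applies in no scenario.

**Literature Review.** Static CCG for robust bilevel problems also appears in Xu (2023), and Hu et al. (2026) develop a variant for facility location. Scenarios that move with the upper-level decision are used in semi-infinite optimization by Seidel and Küfer (2019) and Turan et al. (2023).

The closest algorithmic idea is the parametric CCG of Zeng and Wang (2022) for two-stage problems with decision-dependent uncertainty. It fixes a dual extreme point and re-optimizes the scenario inside the master problem. For a continuous follower, our cuts amount to this idea applied to the reformulation of Zeng (2020), and we claim no new principle in that case. Wang and Zeng (2023) extend parametric CCG to mixed-integer uncertainty sets and recourse. To our knowledge, the finiteness arguments in this line of work count assignments of the integer variables. Our bound is independent of the number of such assignments.

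We obtain this independence from the theorem of Doignon (1973) and from parametric integer programming, developed by Kannan (1992) and Eisenbrand and Shmonin (2008) on the basis of Lenstra (1983). Köppe et al. (2010) already use parametric integer programming for deterministic bilevel problems with a pure integer follower of fixed dimension. Their algorithm also detects whether the infimum is attained.

**Contributions.** Under Standing Assumption 1 below, we prove the following.

(i) A CCG algorithm solves the problem exactly in at most $\binom{m+2}{n-p+1}^{2^p}+1$ iterations (Theorem 3). The leader's variables, the uncertainty, and the follower's variables may all be mixed-integer. Neither the outer infimum nor the worst case needs to be attained.

(ii) For fixed $p$, each iteration enlarges the master problem by a polynomial amount. For fixed $n$, the number of iterations and the size of all master problems are polynomial. The exponent $2^p$ is tight for our algorithm (Example 3).

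(iii) For a continuous follower and polyhedral uncertainty, at most $\binom{m+2}{n+1}+1$ single-level master problems yield an optimal solution or prove infeasibility (Theorem 4).

Section 2 states the problem and shows the limits of static CCG. Section 3 develops the algorithm, and Section 4 proves the main results. Section 5 explains how the individual steps are carried out, and Section 6 concludes.

## 2. Problem Statement and Basic Properties

Let $G:=\mathbb R^{n-p}\times\mathbb Z^p$, and write $y=(w,z)\in G$, where $z$ is the integer part. Let $D$ be an $m\times n$ matrix and set $r(x,u):=b(u)-C(u)x$. The follower's feasible set and solution set are

$$Y(x,u):=\{y\in G: Dy\ge r(x,u)\},\qquad S(x,u):=\arg\min\{d^\top y: y\in Y(x,u)\}.$$

We study the problem

$$v^*:=\inf_{x\in X}\ \sup_{u\in U}\ \xi(x,u),\qquad \xi(x,u):=c_x^\top x+\min_{y\in S(x,u)}c_y^\top y, \tag{1}$$

where $\xi(x,u):=+\infty$ if $Y(x,u)=\emptyset$. We call a matrix $A$ *bounding* if $Ay\ge0$ implies $y=0$. Equivalently, every vector is a nonnegative combination of the rows of $A$.

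**Standing Assumption 1.** *The sets $X$ and $U\neq\emptyset$ are bounded and are described by finitely many linear inequalities and, possibly, integrality conditions. The maps $b$ and $C$ are affine, all data are rational, and $D$ is bounding.*

For rational data, the last condition follows from the compactness assumption of Lefebvre and Thürauf (2026), unless the follower is infeasible for all $(x,u)$. Indeed, a nonzero solution of $Dy\ge0$ can be chosen integral, and it makes every nonempty $Y(x,u)$ unbounded.

Under our assumption, the sets $Y(x,u)$ are compact and uniformly bounded. Hence the minimum in (1) exists whenever $Y(x,u)\ne\emptyset$. We do not assume that the follower is always feasible.

We work with the set

$$E:=\{(x,\eta)\in X\times\mathbb R:\ \xi(x,u)\le\eta\text{ for all }u\in U\},$$

so that $v^*=\inf\{\eta:(x,\eta)\in E\}$. We also define

$$M:=\begin{bmatrix}D\\-d^\top\\-c_y^\top\end{bmatrix},\qquad \rho(x,\eta,u,\bar y):=\begin{bmatrix}r(x,u)\\-d^\top\bar y\\ c_x^\top x-\eta\end{bmatrix}.$$

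The next lemma uses the comparison point $\bar y$ of Zeng (2020).

**Lemma 1.** *We have $\xi(x,u)\le\eta$ if and only if $Y(x,u)\neq\emptyset$ and, for every $\bar y\in Y(x,u)$, the following system has a solution:*

$$My\ge\rho(x,\eta,u,\bar y),\qquad y\in G. \tag{2}$$

*Proof.* System (2) says that $y\in Y(x,u)$, $d^\top y\le d^\top\bar y$, and $c_x^\top x+c_y^\top y\le\eta$. If $\xi(x,u)\le\eta$, a point attaining the minimum in (1) solves (2) for every $\bar y\in Y(x,u)$. Conversely, choose $\bar y\in S(x,u)$. Every solution of (2) then lies in $S(x,u)$, which gives $\xi(x,u)\le\eta$. ∎

For a scenario list $U'\subseteq U$, static CCG uses the lower bound $\inf_{x\in X}\sup_{u\in U'}\xi(x,u)$. The next two examples show the limits of this bound. In all examples of this paper, $c_x=0$.

**Example 1 (Continuous follower).** This is a higher-dimensional version of Example 3 in Lefebvre and Thürauf (2026). Let $X=U=[0,1]^{n_x}$. The follower minimizes $y\in\mathbb R$ subject to $y\le1$ and $y\ge\pm(x_i-u_i)$ for all $i$. The leader's cost is $-y$.

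Then $\xi(x,u)=-\|x-u\|_\infty$ and $v^*=0$. A finite list $U'$ gives a bound of at least $-\varepsilon$ only if the cubes of side length $2\varepsilon$ centered at its points cover $X$. Hence $|U'|\ge(2\varepsilon)^{-n_x}$, and no finite list suffices for $\varepsilon=0$.

**Example 2 (Integer follower).** Let $X=[0,N]$ for a positive integer $N$, and let $U=[0,1]$. The follower solves

$$\min\{y_2-y_1:\ y_1\le x+u\le y_2,\ y_2-y_1\le1,\ y\in\mathbb Z^2\},$$

and the leader's cost is $y_1-y_2$. Then $\xi(x,u)=0$ if $x+u\in\mathbb Z$, and $\xi(x,u)=-1$ otherwise. Thus $v^*=0$, whereas every countable scenario list gives the bound $-1$.

Listing the points $\bar y$ instead of the scenarios is also expensive. For $\eta=-1$ and $\bar y\in Y(x,u)$, system (2) is infeasible only if $\bar y=(j,j)$ for an integer $j$, and then $x\in[j-1,j]$. At least $N$ points $\bar y$ are therefore needed to exclude $\eta=-1$ for all $x$.

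## 3. A Column-and-Constraint Generation Algorithm

By Lemma 1, we need to describe the right-hand sides for which a mixed-integer system is infeasible. We first reduce this system to a pure integer system whose dimensions are bounded in terms of $p$. We then express the infeasibility of the small system by strict linear inequalities with auxiliary integer variables. Throughout, $\mathbb Z^0$ is a single point and $\mathbf 1$ is the vector of ones.

### 3.1. Aggregating the Follower's Constraints

**Theorem 1 (Doignon 1973; see Theorem 16.5 in Schrijver 1986).** *If a finite system of linear inequalities has no solution in $\mathbb Z^p$, then some subsystem of at most $2^p$ inequalities has none.*

Split $M=[M_w\ M_z]$ according to $y=(w,z)$. Let $\Lambda$ be the set of vertices of

$$\{\lambda\in\mathbb R^{m+2}:\ \lambda\ge0,\ M_w^\top\lambda=0,\ \mathbf 1^\top\lambda=1\}.$$

Because $M$ is bounding, $M_w$ has full column rank and $\mathbf 1$ is not in its range. The equations therefore have rank $n-p+1$, and

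$$V:=|\Lambda|\le\binom{m+2}{n-p+1}. \tag{3}$$

Let $\Lambda_0\subseteq\Lambda$ consist of the vertices whose last two entries vanish. Farkas' lemma gives, for all $z$ and $\rho$,

$$\exists w:\ M(w,z)\ge\rho\quad\Longleftrightarrow\quad \lambda^\top M_zz\ge\lambda^\top\rho\ \text{ for all }\lambda\in\Lambda. \tag{4}$$

Since $\Lambda_0$ is the vertex set of a face, the same equivalence holds for the first $m$ rows of the system, with $\Lambda_0$ in place of $\Lambda$.

We call $J\subseteq\Lambda$ *admissible* if $1\le|J|\le2^p$. An admissible set is a *feasibility set* if $J\subseteq\Lambda_0$, and an *optimality set* otherwise. We put

$$Z_J(x):=\begin{cases}U\times\{0\}&\text{for a feasibility set,}\\ \{(u,\bar y):u\in U,\ \bar y\in Y(x,u)\}&\text{for an optimality set.}\end{cases}$$

For each integer coordinate $i$ and each sign, fix a basic solution of $D^\top\mu=\pm e_i$, $\mu\ge0$, and append two zeros to it. We call these $2p$ vectors the *box multipliers*. Let $N_J$ be the matrix whose rows are the elements of $J$ and the box multipliers, and set $A_J:=N_JM_z$. Then

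$$N_J\ge0\qquad\text{and}\qquad N_JM(w,z)=A_Jz. \tag{5}$$

The matrix $A_J$ has $p$ columns and at most $2^p+2p$ rows. It is bounding because its rows include all positive and negative unit vectors.

**Lemma 2.** *Let $x\in X$ and $\eta\in\mathbb R$. Then $(x,\eta)\notin E$ if and only if there are an admissible set $J$ and a pair $(u,\bar y)\in Z_J(x)$ for which the following system has no solution:*

$$A_Jz\ge N_J\,\rho(x,\eta,u,\bar y),\qquad z\in\mathbb Z^p. \tag{6}$$

*Proof.* Let $(x,\eta)\in E$, let $J$ be admissible, and let $(u,\bar y)\in Z_J(x)$. If $J$ is an optimality set, Lemma 1 gives a solution of (2), and its integer part solves (6) by (5). If $J$ is a feasibility set, the last two columns of $N_J$ vanish. The integer part of any point of the nonempty set $Y(x,u)$ then solves (6).

Now let $\xi(x,u)>\eta$ for some $u\in U$. Suppose first that $Y(x,u)=\emptyset$, and put $\bar y=0$. The inequalities in (4) indexed by $\Lambda_0$ have no integer solution. Theorem 1 selects a feasibility set $J$ whose inequalities have none either. They are part of (6), so (6) is infeasible.

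Suppose next that $Y(x,u)\neq\emptyset$. By Lemma 1, system (2) is infeasible for some $\bar y\in Y(x,u)$. By (4) and Theorem 1, the inequalities indexed by some admissible $J$ have no integer solution. The integer part of $\bar y$ satisfies all inequalities indexed by $\Lambda_0$, so $J$ is an optimality set. Hence $(u,\bar y)\in Z_J(x)$, and (6) is infeasible. ∎

### 3.2. Certificates of Integer Infeasibility

Write $P(A,\beta):=\{z\in\mathbb R^p:Az\ge\beta\}$. The *lattice width* of a nonempty polytope $P$ is the infimum of $\max_{z\in P}v^\top z-\min_{z\in P}v^\top z$ over $v\in\mathbb Z^p\setminus\{0\}$. We use two known results.

**Theorem 2 (Theorem 2.1 and Lemma 3.2 in Eisenbrand and Shmonin 2008).** *Fix $p\ge1$.*

*(i) There is a positive integer $\omega_p$ such that every nonempty polytope in $\mathbb R^p$ without integer points has lattice width less than $\omega_p$.*

*(ii) Given a bounding matrix $A\in\mathbb Q^{q\times p}$, one can compute in polynomial time a list of triples $(v,\ell^-,\ell^+)\in\mathbb Z^p\times\mathbb Q^q\times\mathbb Q^q$, where $v$ has coprime entries, with the following property. For every $\beta\in\mathbb R^q$ with $P(A,\beta)\neq\emptyset$, each triple satisfies*

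$$(\ell^-)^\top\beta\le v^\top z\le(\ell^+)^\top\beta\quad\text{for all }z\in P(A,\beta),$$

*and the minimum of $(\ell^+-\ell^-)^\top\beta$ over the list is the lattice width of $P(A,\beta)$.*

Part (i) is Khinchine's flatness theorem. It is usually stated for full-dimensional bodies. It extends to all polytopes because a sufficiently small neighborhood of a polytope without integer points has no integer points either.

The next lemma follows the recursion of Lenstra (1983) and Kannan (1992). We include a proof because we need all inequalities to be strict.

**Lemma 3.** *Fix $p\ge0$. Given a bounding matrix $A\in\mathbb Q^{q\times p}$, one can compute in polynomial time a finite family $\mathcal H(A)$ of vector-valued rational affine maps $h(\beta,k)$ with the following properties.*

*(i) For every $\beta\in\mathbb R^q$, we have $P(A,\beta)\cap\mathbb Z^p=\emptyset$ if and only if $h(\beta,k)>0$ holds componentwise for some $h\in\mathcal H(A)$ and some integer vector $k$.*

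*(ii) The numbers of components of $h$ and of $k$ are bounded by a function of $p$.*

*(iii) Let $h\in\mathcal H(A)$ and $\delta\in\mathbb R$. If $\beta$ ranges over a bounded set, the vectors $k$ with $h(\beta,k)\ge\delta\mathbf 1$ lie in a bounded set.*

*Proof.* We use induction on $p$. For $p=0$, the system reads $0\ge\beta$. We take the $q$ maps $\beta\mapsto\beta_i$, which have no variables $k$.

Let $p\ge1$ and $\omega:=\omega_p$. The family contains maps of two kinds. The first kind consists of the maps $\beta\mapsto\mu^\top\beta$, where $\mu$ is a vertex of $\{\mu\ge0:A^\top\mu=0,\ \mathbf 1^\top\mu=1\}$. There are at most $q^{p+1}$ of them. By Farkas' lemma, one of them is positive if and only if $P(A,\beta)=\emptyset$.

For the second kind, take a triple $(v,\ell^-,\ell^+)$ from Theorem 2. Compute a unimodular matrix $W$ with $v^\top W=e_p^\top$, and write $AW=[A'\ a]$, where $a$ is the last column. The matrix $A'$ is bounding. For $j\in\mathbb Z$, the substitution $z=W(z',j)$ shows that

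$$\{z\in P(A,\beta)\cap\mathbb Z^p:v^\top z=j\}=\emptyset\quad\Longleftrightarrow\quad P(A',\beta-ja)\cap\mathbb Z^{p-1}=\emptyset. \tag{7}$$

For every choice of $h_1,\dots,h_\omega\in\mathcal H(A')$, we include the map $h$ with variables $k=(k_0,k_1,\dots,k_\omega)$ and components

$$(\ell^-)^\top\beta-k_0,\qquad k_0+\omega+1-(\ell^+)^\top\beta,\qquad h_i\big(\beta-(k_0+i)a,\ k_i\big)\quad(i=1,\dots,\omega). \tag{8}$$

To prove (i), suppose that all components in (8) are positive for an integer vector $k$, and that $z\in P(A,\beta)\cap\mathbb Z^p$. The first two components give $k_0<v^\top z<k_0+\omega+1$. Hence $v^\top z=k_0+i$ for some $i\in\{1,\dots,\omega\}$. By (7) and induction, this contradicts the positivity of $h_i$.

Conversely, suppose that $P(A,\beta)$ is nonempty and has no integer point. Theorem 2 gives a triple with $(\ell^+-\ell^-)^\top\beta<\omega$. For $k_0:=\lceil(\ell^-)^\top\beta\rceil-1$, the first two components in (8) are positive. By (7) and induction, for each $i$ there are $h_i\in\mathcal H(A')$ and an integer vector $k_i$ that make the remaining components positive. This proves (i).

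Property (ii) follows from (8) by induction. For (iii), the first two components in (8) bound $k_0$. The arguments $\beta-(k_0+i)a$ then range over bounded sets, so induction bounds each $k_i$.

Finally, there are polynomially many triples, and each $W$ is computed in polynomial time by the Euclidean algorithm. By induction, each $\mathcal H(A')$ is computed in polynomial time. It gives rise to $|\mathcal H(A')|^\omega$ maps, and $\omega$ is a constant. ∎

### 3.3. The Master Problem

For an admissible set $J$ and a map $h\in\mathcal H(A_J)$, the *cut* $(J,h)$ is the following condition on $(x,\eta)$:

$$\text{there are no }(u,\bar y)\in Z_J(x)\text{ and integer }k\text{ with }\ h\big(N_J\,\rho(x,\eta,u,\bar y),\,k\big)>0. \tag{9}$$

A cut fixes neither the scenario $u$, nor the comparison point $\bar y$, nor the branching offsets $k$. This is how it avoids the obstacles in Examples 1 and 2. Section 5 writes (9) as a bound on the optimal value of one mixed-integer linear problem. Lemmas 2 and 3(i) immediately give the following statement.

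**Proposition 1.** *A point $(x,\eta)\in X\times\mathbb R$ belongs to $E$ if and only if it satisfies all cuts.*

Fix $u^0\in U$. For a set $\mathcal C^t$ of cuts, the master problem is

$$\begin{aligned}\mathrm{LB}^t:=\inf_{x,\eta,y^0}\quad&\eta\\ \text{s.t.}\quad&x\in X,\quad y^0\in Y(x,u^0),\quad \eta\ge c_x^\top x+c_y^\top y^0,\\ &(x,\eta)\text{ satisfies all cuts in }\mathcal C^t.\end{aligned} \tag{10}$$

Let $E^t$ be the projection of its feasible set onto $(x,\eta)$. We have $E\subseteq E^t$ by Proposition 1, taking for $y^0$ a point that attains $\xi(x,u^0)$. Hence $\mathrm{LB}^t\le v^*$. Moreover, $\mathrm{LB}^t$ is finite whenever $E^t\neq\emptyset$.

The infimum in (10) need not be attained. For a tolerance $\varepsilon\ge0$, we therefore choose a *trial set* $\Gamma\subseteq E^t$ as follows.

- If $E^t$ contains a point with $\eta\le\mathrm{LB}^t+\varepsilon$, then $\Gamma$ consists of one such point. This is always the case for $\varepsilon>0$.
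- Otherwise, $\Gamma$ is a *minimizing arc* $\{(x(\tau),\eta(\tau)):0<\tau\le1\}$, where $x(\cdot)$ and $\eta(\cdot)$ are continuous and semialgebraic on $[0,1]$ and $\eta(0)=\mathrm{LB}^t$.

Proposition 2 in Section 5 shows that a trial set exists whenever $E^t\neq\emptyset$.

### 3.4. The Algorithm

**Algorithm 1.** Input: a scenario $u^0\in U$ and a tolerance $\varepsilon\ge0$. Set $\mathcal C^1:=\emptyset$, and repeat the following steps for $t=1,2,\dots$

1. If the master problem (10) is infeasible, return "infeasible". Otherwise, compute a trial set $\Gamma$.
2. Search for $(x,\eta)\in\Gamma$ and $u\in U$ with $\xi(x,u)>\eta$. If there are none, return $\Gamma$.
3. Compute an admissible set $J$ for $(x,\eta)$ as in Lemma 2.
4. Set $\mathcal C^{t+1}:=\mathcal C^t\cup\{(J,h):h\in\mathcal H(A_J)\}$.

In the *single-cut variant*, Step 4 adds only one cut $(J,h)$ that is violated by $(x,\eta)$.

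## 4. Correctness and Finite Termination

### 4.1. Mixed-Integer Lower Level

Let $L$ be the encoding length of $(D,d,c_y)$.

**Theorem 3.** *Let Standing Assumption 1 hold, and let $\varepsilon\ge0$.*

*(i) The number of iterations of Algorithm 1 is at most*

$$V^{2^p}+1\ \le\ \binom{m+2}{n-p+1}^{2^p}+1 .$$

*(ii) The algorithm returns "infeasible" if and only if $v^*=+\infty$. Otherwise, it returns a set $\Gamma\subseteq E$ with $v^*\le\inf\{\eta:(x,\eta)\in\Gamma\}\le v^*+\varepsilon$.*

*(iii) Let $\varepsilon=0$ and $v^*<+\infty$. Then the last master problem has the value $v^*$. The output is a point $(x,v^*)$ with $x$ optimal if (1) attains its infimum, and a minimizing arc otherwise.*

*(iv) For every fixed $p$, there is a polynomial $q_p$ such that each iteration adds at most $q_p(L)$ cuts. Their total encoding length is polynomial in that of the instance. The single-cut variant satisfies (ii) and (iii) and needs at most $q_p(L)\,V^{2^p}+1$ iterations.*

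*Proof.* (i) Consider an iteration $t$ that reaches Step 4. System (6) is infeasible for the chosen $J$ and some $(u,\bar y)\in Z_J(x)$. By Lemma 3(i), the point $(x,\eta)$ violates a cut $(J,h)$. Since $(x,\eta)\in\Gamma\subseteq E^t$, this cut is not in $\mathcal C^t$. Hence $J$ was not chosen in an earlier iteration.

Every admissible set is the set of entries of a $2^p$-tuple over $\Lambda$, so there are at most $V^{2^p}$ of them. Together with (3), this proves (i).

(ii) If the algorithm stops in Step 1, then $E\subseteq E^t=\emptyset$ and $v^*=+\infty$. If it stops in Step 2, then $\emptyset\neq\Gamma\subseteq E$. Thus $v^*<+\infty$, and

$$\mathrm{LB}^t\le v^*\le\inf_{(x,\eta)\in\Gamma}\eta\le\mathrm{LB}^t+\varepsilon\le v^*+\varepsilon. \tag{11}$$

(iii) For $\varepsilon=0$, (11) gives $\mathrm{LB}^t=v^*$. If $\Gamma$ is a point, it has the form $(x,v^*)$ and lies in $E$, so $x$ solves (1). If $\Gamma$ is an arc, then $E^t$ has no point with $\eta=v^*$. Neither does its subset $E$, so (1) does not attain its infimum.

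(iv) The rows of $N_J$ are basic solutions of linear systems formed from $M$, and there are at most $2^p+2p$ of them. For fixed $p$, the encoding lengths of $N_J$ and $A_J$ are thus polynomial in $L$. By Lemma 3, so is the encoding length of $\mathcal H(A_J)$. Apart from $N_J$ and $h$, a cut contains only data of the instance.

In the single-cut variant, the argument for (i) shows that no cut is added twice, and there are at most $q_p(L)V^{2^p}$ cuts in total. The proofs of (ii) and (iii) are unchanged. ∎

For fixed $n$, we have $V\le(m+2)^{n+1}$. Both variants then solve polynomially many master problems of polynomial size, whatever the dimensions of $X$ and $U$. In Example 2, their iteration bounds do not depend on $N$.

**Remark 1.** The counting argument uses only that $E\subseteq E^t$ and that all points of $E^t$ satisfy the generated cuts. The bounds therefore persist if cuts are strengthened or other constraints are added, provided that all points of $E$ stay feasible. In particular, the scenario blocks of static CCG may be added as well.

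**Example 3 (The exponent $2^p$ is tight for Algorithm 1).** Let $n=p\ge1$, $d=c_y=0$, $U=[0,1]$, and $u^0=0$. The leader has binary variables $x_{a,i}$ for $a\in\{0,1\}^p$ and $i=1,\dots,N$, with $\sum_ix_{a,i}=1$ for every $a$. The follower's constraints are $0\le z\le\mathbf 1$, which we use as box multipliers, and

$$\sum_{j:a_j=0}z_j+\sum_{j:a_j=1}(1-z_j)\ge x_{a,i}+u-1\quad\text{for all }a,i.$$

For every $x\in X$, the follower is feasible at $u=0$ and infeasible for $u>0$. Hence only feasibility sets are generated, and the algorithm stops only when all $N^{2^p}$ points of $X$ have been cut off.

Here, $\Lambda$ consists of the unit vectors, so an admissible $J$ is a set of at most $2^p$ rows. If $J$ misses a row $(a,i)$ with $x_{a,i}=1$, then $z=a$ solves (6) for every $u$. Each iteration thus cuts off only one point of $X$. Since $V=2^pN+2p+2$, the algorithm needs $\Omega(V^{2^p})$ iterations for fixed $p$.

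### 4.2. Continuous Lower Level

We now consider the setting of Theorem 5 in Lefebvre and Thürauf (2026), in which $p=0$ and $U=\{u:Hu\le f\}$. Here, neither arcs nor bilevel master problems are needed.

An admissible set consists of one vertex $\lambda=(\lambda',\lambda_d,\lambda_c)$, and it yields one cut. For $\lambda\in\Lambda_0$, the cut is

$$(\lambda')^\top r(x,u)\le0\quad\text{for all }u\in U. \tag{12}$$

For $\lambda\notin\Lambda_0$, it is

$$\lambda_c(\eta-c_x^\top x)\ge(\lambda')^\top r(x,u)-\lambda_d\,d^\top\bar y\quad\text{for all }u\in U,\ \bar y\in Y(x,u). \tag{13}$$

Every generated cut (13) has $\lambda_c>0$. Otherwise, $D^\top\lambda'=\lambda_dd$, so the right-hand side equals $(\lambda')^\top(r(x,u)-D\bar y)\le0$, and the cut is never violated.

We strengthen (13) so that it defines a closed set. The polyhedron $\{\pi\ge0:D^\top\pi=d\}$ is nonempty because $D$ is bounding. Let $K$ be a rational upper bound on $\mathbf 1^\top\pi$ over its vertices, obtained for example from Cramer's rule. Put

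$$\Pi:=\{\pi\ge0:D^\top\pi=d,\ \mathbf 1^\top\pi\le K\},\qquad \hat\varphi(r):=\max_{\pi\in\Pi}\pi^\top r.$$

The strengthened cut is

$$\lambda_c(\eta-c_x^\top x)\ge g_\lambda(x):=\max_{u\in U}\big\{(\lambda')^\top r(x,u)-\lambda_d\,\hat\varphi(r(x,u))\big\}. \tag{14}$$

**Theorem 4.** *Let Standing Assumption 1 hold, let $p=0$, and let $U$ be a polytope. With the cuts (12) and (14) and with $\varepsilon=0$, Algorithm 1 returns an optimal solution of (1), or proves infeasibility, within $\binom{m+2}{n+1}+1$ iterations.*

*Every feasible master problem attains its infimum. Each master problem can be written as a single-level mixed-integer problem with linear and bilinear constraints. If $C$ is constant, linear and linear complementarity constraints suffice.*

*Proof.* If $Y(x,u)\ne\emptyset$, the follower's dual problem has an optimal vertex, so $\hat\varphi(r(x,u))$ is her optimal value. Thus (13) is condition (14) with the maximum restricted to those $u$ for which $Y(x,u)\neq\emptyset$. Consequently, (14) implies (13), and every point of $E$ satisfies (14). By Remark 1, the conclusions of Theorem 3 apply.

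Each $g_\lambda$ is continuous, as the maximum of a continuous function over a fixed compact set. The feasible set of the master problem is therefore closed. Since $x$ and $y^0$ are bounded and $\eta$ is bounded below, the infimum is attained. Every trial set is thus a point.

For the formulations, write $r(x,u)=r_0(x)+R(x)u$ with affine maps $r_0$ and $R$. By linear programming duality, (12) holds if and only if there is $\zeta\ge0$ with

$$H^\top\zeta=R(x)^\top\lambda',\qquad(\lambda')^\top r_0(x)+f^\top\zeta\le0.$$

These conditions are linear in $(x,\zeta)$. Next, the minimax theorem gives

$$g_\lambda(x)=\min_{\pi\in\Pi}\max_{u\in U}\,(\lambda'-\lambda_d\pi)^\top r(x,u).$$

Dualizing the inner maximum shows that (14) holds if and only if there are $\pi\in\Pi$ and $\zeta\ge0$ with

$$H^\top\zeta=R(x)^\top(\lambda'-\lambda_d\pi),\qquad \lambda_c(\eta-c_x^\top x)\ge(\lambda'-\lambda_d\pi)^\top r_0(x)+f^\top\zeta .$$

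These conditions are bilinear.

Finally, let $C$ be constant, so that $R$ is constant. By duality, $g_\lambda(x)-(\lambda')^\top r_0(x)$ is the optimal value of

$$\max_{u,y,s}\ \{(\lambda')^\top Ru-\lambda_d(d^\top y+Ks):\ Hu\le f,\ Dy+s\mathbf 1\ge r_0(x)+Ru,\ s\ge0\}.$$

This linear problem is solvable, and $x$ occurs only in its right-hand side. Its optimality conditions express (14) by linear and linear complementarity constraints. ∎

In Example 1 with $\varepsilon=0$, the first master problem has the value $-1$. The only violated vertex puts weight $1/2$ on each of the last two rows of $M$, and its cut is $\eta\ge0$. The algorithm stops in the second iteration.

If $C$ depends on $u$, exactness requires more than rational mixed-integer linear master problems, as the next example shows.

**Example 4 (Irrational solution).** Let $X=U=[1,2]$. The follower minimizes $y_1+y_2$ over $y\in\mathbb R^2$ subject to $y_1\ge\pm(ux-2)$, $y_2\ge\pm(u-x)$, and $y_1,y_2\le2$. The leader's cost is $y_1-2y_2$. Then

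$$\xi(x,u)=|ux-2|-2|u-x|\le|x^2-2|,$$

with equality for $u=x$. The unique optimal solution of (1) is $x=\sqrt2$.

## 5. Solving the Master Problem and the Subproblems

We return to general $p$ and show that all steps of Algorithm 1 can be carried out in exact arithmetic over the real algebraic numbers.

### 5.1. The Master Problem

For a cut $(J,h)$ and fixed $(x,\eta)$, consider the mixed-integer linear problem

$$\max_{\delta,u,\bar y,k}\ \big\{\delta:\ (u,\bar y)\in Z_J(x),\ k\text{ integer},\ h(N_J\,\rho(x,\eta,u,\bar y),k)\ge\delta\mathbf 1\big\}. \tag{15}$$

It is feasible whenever $Y(x,u^0)\neq\emptyset$, which (10) enforces. Its superlevel sets are compact by Lemma 3(iii), so its maximum is attained. The cut says that this maximum is at most zero. Thus (10), like the master problem of static CCG, is a bilevel problem with one leader and several independent mixed-integer linear followers.

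**Proposition 2.** *One can decide whether $E^t=\emptyset$. If $E^t\ne\emptyset$, a trial set exists and can be computed. If $C$ is constant, minimizing arcs can be chosen as line segments.*

*Proof.* Let $\bar\eta$ be a rational upper bound on $c_x^\top x+c_y^\top y$ over all $x\in X$, $u\in U$, and $y\in Y(x,u)$. If $(x,\eta)\in E^t$, then $(x,\bar\eta)\in E^t$. Indeed, cuts from feasibility sets do not involve $\eta$, and cuts from optimality sets hold because $y=\bar y$ solves (2) at $\bar\eta$. We may therefore restrict attention to the bounded set $E^t\cap\{\eta\le\bar\eta\}$.

On this set, all integer variables in (9) and (10) have finite ranges. For $k$, this follows from Lemma 3(iii), whose proof gives explicit bounds. The set is thus defined by a first-order formula over the reals with rational coefficients. In particular, it is semialgebraic.

Quantifier elimination decides whether the set is empty, computes $\mathrm{LB}^t$, and finds a point with $\eta\le\mathrm{LB}^t+\varepsilon$ if one exists. Otherwise, the closure of the set contains a point with $\eta=\mathrm{LB}^t$, and the curve selection lemma yields a minimizing arc. This arc can be computed by cylindrical algebraic decomposition; see Basu et al. (2006) for these tools.

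If $C$ is constant, the formula is linear. The set is then a finite union of convex sets defined by strict and weak linear inequalities, and the arc can be taken as a segment in one of them. ∎

### 5.2. The Subproblems

Step 2 does not require a worst-case scenario to exist. For $B\in\{D,M\}$, define

$$\sigma_B(\beta):=\min_{y\in G}\ \max\{0,\ \max_i\,(\beta-By)_i\}.$$

The minimum is attained because $B$ is bounding. The function $\sigma_B$ is $1$-Lipschitz in the maximum norm, and $\sigma_B(\beta)>0$ if and only if $By\ge\beta$ has no solution in $G$.

Regard a trial point as a constant arc. By Lemma 1, Step 2 finds a violation if and only if one of the following two values is positive:

$$\max_{\tau\in[0,1],\,u\in U}\ \min\{\tau,\ \sigma_D(r(x(\tau),u))\},$$

$$\max_{\tau\in[0,1],\,u\in U,\,\bar y\in Y(x(\tau),u)}\ \min\{\tau,\ \sigma_M(\rho(x(\tau),\eta(\tau),u,\bar y))\}.$$

Both problems maximize a continuous function over a nonempty compact set, so both are solvable. For a trial point, $\tau$ can be dropped, and they become max-min mixed-integer linear problems. For an arc, they are semialgebraic problems whose relevant integer variables are bounded, so quantifier elimination applies. In the setting of Theorem 4, one can instead use the two subproblems of Lefebvre and Thürauf (2026) without change.

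Step 3 does not require enumerating $\Lambda$. Given the violating data, start with $J=\emptyset$. While the inequalities in (4) indexed by $J$ have an integer solution $z$, solve a linear problem to find a vertex whose inequality is violated at $z$, and add it to $J$. If $Y(x,u)=\emptyset$, use only vertices in $\Lambda_0$. No vertex is added twice, so this loop stops. Then delete elements of $J$ as long as the system remains infeasible. By Theorem 1, at most $2^p$ elements remain.

## 6. Conclusion

Under Standing Assumption 1, optimistic robust bilevel problems with a mixed-integer wait-and-see follower can be solved exactly by CCG in a number of iterations bounded by the follower's dimensions alone. This includes the cases with continuous leader variables or continuous uncertainty, in which optimal solutions or worst-case scenarios may fail to exist.

Our results concern the number and size of the master problems, and we report no computational experiments. The cuts grow very quickly with $p$. For $\varepsilon=0$ and integer followers, our treatment of the master problem relies on symbolic computation. Finding smaller certificates for large $p$, and extending the bound to an uncertain matrix $D$, are left for future work.

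## References

Basu, S., R. Pollack, and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Doignon, J.-P. (1973). "Convexity in cristallographical lattices." *Journal of Geometry* 3, pp. 71–85.

Eisenbrand, F. and G. Shmonin (2008). "Parametric integer programming in fixed dimension." *Mathematics of Operations Research* 33.4, pp. 839–850. Statement numbers refer to arXiv:0801.4336.

Hu, H., J. Li, J. Tang, and B. Zeng (2026). *Two-stage robust bilevel optimization model for facility location considering operational service level under disruption risk*. arXiv:2603.21225.

Kannan, R. (1992). "Lattice translates of a polytope and the Frobenius problem." *Combinatorica* 12.2, pp. 161–177.

Köppe, M., M. Queyranne, and C. T. Ryan (2010). "Parametric integer programming algorithm for bilevel mixed integer programs." *Journal of Optimization Theory and Applications* 146.1, pp. 137–150.

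Lefebvre, H. and J. Thürauf (2026). *Robust Bilevel Optimization with a Wait-and-See Follower: A Column-and-Constraint Generation Approach*. Preprint, April 27, 2026.

Lenstra, H. W. (1983). "Integer programming with a fixed number of variables." *Mathematics of Operations Research* 8.4, pp. 538–548.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Seidel, T. and K.-H. Küfer (2019). *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*. arXiv:1910.13798.

Turan, E. M., J. Jäschke, and R. Kannan (2023). *Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs*. arXiv:2303.00219.

Wang, W. and B. Zeng (2023). *Computing two-stage robust optimization with mixed integer structures*. arXiv:2312.13607.

Xu, L. (2023). "A Study on Multilevel Optimization Subject to Uncertainty." Doctoral dissertation. University of Pittsburgh.

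Zeng, B. (2020). "A practical scheme to compute the pessimistic bilevel optimization problem." *INFORMS Journal on Computing* 32.4, pp. 1128–1142.

Zeng, B. and W. Wang (2022). *Two-stage robust optimization with decision dependent uncertainty*. arXiv:2203.16484.

Zeng, B. and L. Zhao (2013). "Solving two-stage robust optimization problems using a column-and-constraint generation method." *Operations Research Letters* 41.5, pp. 457–461.
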